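# STATE-CONSTRAINED OPTIMAL CONTROL OF THE STATIONARY NAVIER-STOKES EQUATIONS: SHORT PROOFS BY ELIMINATION OF THE CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short proofs are given of the main theorems of de los Reyes and Griesse on state-constrained control of the stationary Navier-Stokes equations in two and three dimensions. The control is unconstrained and acts on the whole domain, so it can be eliminated. What remains is the minimization of a quartic polynomial over a convex set. If the constraint set has an interior point, one separation argument gives the optimality system with a measure multiplier. An example shows that this hypothesis cannot be dropped. Under a second order coercivity condition, one monotonicity estimate gives Lipschitz stability. Neither result requires small data.

*Key words and phrases.* Flow control, convex state constraints, variational inequalities, Lipschitz stability.

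## 1. Introduction

This paper is concerned with the velocity tracking problem

$$
(\mathcal P)\qquad
\begin{cases}
\min\quad J(y,u)=\dfrac12\displaystyle\int_\Omega|y-z_d|^2\,dx+\dfrac\alpha2\int_\Omega|u|^2\,dx\\[2mm]
\text{subject to}\quad -\nu\Delta y+(y\cdot\nabla)y+\nabla p=u\ \text{ in }\Omega,\\
\phantom{\text{subject to}}\quad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\qquad y\in C.
\end{cases}
$$

Here $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded domain with $\mathcal C^2$ boundary $\Gamma$. The unknowns are the velocity $y$, the pressure $p$ and the control $u\in\mathbf L^2(\Omega)$. The data are $\nu,\alpha>0$, a target $z_d\in\mathbf L^2(\Omega)$, and a closed convex set $C$ in the space $\mathbf C_0(\Omega)$ of continuous vector fields on $\overline\Omega$ with zero boundary values.

Pointwise restrictions on a state lead to Lagrange multipliers which are measures; see Casas [3, 4]. Stability under perturbations was studied in [12] for state-constrained elliptic problems and in [17] for control-constrained flows. For $(\mathcal P)$, de los Reyes and Griesse [7] proved three main theorems: solvability of the adjoint equation with measure data, an optimality system, and Lipschitz stability. They construct a control-to-state map for small controls and apply an abstract multiplier theorem from [4]. For stability, they linearize a generalized equation, analyze an auxiliary linear-quadratic control problem and invoke the implicit function theorem of Dontchev [9].

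Later work includes regularization methods for boundary control [8] and necessary conditions of first and second order derived from an abstract control problem [13]. For control constraints, smallness can be replaced by invertibility of the linearized state equation, which still yields a local control-to-state map; see, e.g., [11].

Our proofs use no such map. The optimal control is an explicit quadratic function of the state, and substituting this function into $J$ gives a polynomial. Optimality and stability can then be read off from a single variational inequality. This removes both implicit function theorems, the abstract multiplier theorem, the auxiliary control problem with its multipliers, and the solvability theory of the nonlinear equation. The only elliptic regularity result we quote is the classical one for the linear Stokes system, which [7] also uses.

The individual ideas have precedents. Elimination of the control is well known for linear elliptic equations, where it produces a fourth order variational inequality [16, 15, 2]. The duality argument for measure data goes back to Stampacchia [18] and is used in [3, 7]. Obtaining multipliers by separation is classical [10], as is the stability estimate for strongly monotone variational inequalities [14, 6]. Our contribution is to show that, after the elimination, these elementary arguments suffice for the nonconvex problem $(\mathcal P)$. We do not know of an earlier treatment of $(\mathcal P)$ along these lines. The method depends on the control being unconstrained and distributed over all of $\Omega$, as it is in [7].

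We prove the following results.

- (*i*) Theorem 4.1 gives a unique very weak solution of the adjoint equation with measure data, under the viscosity condition $\nu>\mathcal M(y)$ of [7, Theorem 4.3]. Its Sobolev regularity is proved without that condition.
- (*ii*) Theorem 4.2 gives the optimality system of [7, Theorem 4.7] at every local solution, small or not, provided $\operatorname{int}C\ne\emptyset$. This proviso is not written in [7], although it is contained in the Slater condition used there. Example 4.4 shows that the statement is false without it.
- (*iii*) Theorem 5.1 gives the Lipschitz stability of [7, Theorem 5.5] under the same coercivity condition. The smallness and Slater assumptions of [7] are not needed.

Section 2 puts the state equation in operator form, and Section 3 eliminates the control. First order conditions are derived in Section 4. Section 5 treats stability and obtains second order sufficiency as a by-product.

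## 2. State Equations

Bold letters denote spaces of vector fields. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, $\|\cdot\|_\infty$ for the supremum norm, and $c$ for a generic constant. The dual of $\mathbf C_0(\Omega)$ is the space $\mathbf M(\Omega)$ of finite vector-valued Borel measures, with pairing $\langle\mu,v\rangle=\int_\Omega v\,d\mu$. The interior of $C$ is taken in $\mathbf C_0(\Omega)$. The space $\mathbf W^{-1,r}(\Omega)$ is the dual of $\mathbf W_0^{1,r'}(\Omega)$, where $1/r+1/r'=1$.

Let $H$ and $V$ be the closures of the divergence-free test fields in $\mathbf L^2(\Omega)$ and $\mathbf H_0^1(\Omega)$, respectively. As in [7], states are sought in the Hilbert space

$$\mathcal W=\mathbf H^2(\Omega)\cap V,$$

with the $\mathbf H^2$ norm. For $d<r<6$ we have continuous embeddings $\mathcal W\subset\mathbf W_0^{1,r}(\Omega)\subset\mathbf C_0(\Omega)$, the first of which is compact.

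Let $\mathbb P$ be the orthogonal projection of $\mathbf L^2(\Omega)$ onto $H$. Its kernel consists of the gradients of $H^1$ functions [19, Ch. I, §1]. Put $A=-\mathbb P\Delta$. We quote the following form of Cattabriga's theorem on the Stokes system; see [5], [1] or [19, Ch. I, §2].

**Proposition 2.1.** *The operator $A:\mathcal W\to H$ is an isomorphism. For each $r\in(d,6)$ there is a constant $c$ such that*

$$\|A^{-1}\mathbb P\phi\|_{\mathbf W^{1,r}}\le c\,\|\phi\|_{\mathbf W^{-1,r}}\qquad\text{for all }\phi\in\mathbf C_c^\infty(\Omega).\tag{2.1}$$

For $v,w\in\mathcal W$ set $B(v,w)=\mathbb P\big((v\cdot\nabla)w\big)$. Hölder's inequality and integration by parts give

$$\|B(v,w)\|\le\|v\|_\infty\|\nabla w\|,\qquad (B(v,w),w)=0.\tag{2.2}$$

Thus

$$E_\nu(y)=\nu Ay+B(y,y)$$

is a continuous quadratic polynomial from $\mathcal W$ to $H$, with derivative

$$E_\nu'(y)w=\nu Aw+B(y,w)+B(w,y).$$

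A pair $(y,u)\in\mathcal W\times\mathbf L^2(\Omega)$ satisfies the Navier-Stokes equations with some pressure if and only if

$$\mathbb Pu=E_\nu(y).\tag{2.3}$$

By (2.2) and the embeddings above, for $d<r<6$,

$$\|E_\nu'(y)w-\nu Aw\|\le\|y\|_\infty\|\nabla w\|+\|w\|_\infty\|\nabla y\|\le c\,\|y\|_{\mathcal W}\|w\|_{\mathbf W^{1,r}}.\tag{2.4}$$

Following [7], we put

$$\mathcal M(y)=\sup_{0\ne v\in V}\frac{\left|\int_\Omega(v\cdot\nabla)y\cdot v\,dx\right|}{\|\nabla v\|^2}.$$

**Lemma 2.2.** *If $y\in\mathcal W$ and $\nu>\mathcal M(y)$, then $E_\nu'(y):\mathcal W\to H$ is an isomorphism.*

*Proof.* By (2.4), the operator is a compact perturbation of the isomorphism $\nu A$. It is injective, because (2.2) gives

$$(E_\nu'(y)w,w)\ge(\nu-\mathcal M(y))\|\nabla w\|^2.\tag{2.5}$$

The Fredholm alternative applies. □

## 3. Optimal Control Problem and Elimination of the Control

We collect the data in $\pi=(\nu,\alpha,z_d)$ and write $K=C\cap\mathcal W$, a closed convex subset of $\mathcal W$. A pair $(y,u)\in K\times\mathbf L^2(\Omega)$ is *feasible* if it satisfies (2.3).

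**Definition 3.1.** A feasible pair is a *local solution* of $(\mathcal P)$ if it minimizes $J$ among the feasible pairs in one of its neighborhoods in $\mathcal W\times\mathbf L^2(\Omega)$.

In [7, Definition 4.5] the competitors need only be close in the control. Every local solution in that sense is therefore one in ours.

Define the quartic polynomial

$$j_\pi(y)=\frac12\|y-z_d\|^2+\frac\alpha2\|E_\nu(y)\|^2,\qquad y\in\mathcal W.$$

By (2.3) and orthogonality, every feasible pair satisfies

$$J(y,u)=j_\pi(y)+\frac\alpha2\|u-\mathbb Pu\|^2.\tag{3.1}$$

The first two derivatives of $j_\pi$ are

$$j_\pi'(y)w=(y-z_d,w)+\alpha\,(E_\nu(y),E_\nu'(y)w),\tag{3.2}$$

$$j_\pi''(y)[w,w]=\|w\|^2+\alpha\|E_\nu'(y)w\|^2+2\alpha\,(E_\nu(y),B(w,w)).\tag{3.3}$$

**Lemma 3.2.** *If $(y,u)$ is a local solution of $(\mathcal P)$, then $u=E_\nu(y)$ and*

$$y\in K,\qquad j_\pi'(y)(v-y)\ge0\quad\text{for all }v\in K.\tag{VI}$$

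*Proof.* The pairs $(y,u-t(u-\mathbb Pu))$ are feasible and have cost $j_\pi(y)+\frac\alpha2(1-t)^2\|u-\mathbb Pu\|^2$. Taking $t>0$ small shows that $u=\mathbb Pu=E_\nu(y)$.

For $v\in K$ and $t\in[0,1]$, let $y_t=y+t(v-y)$. The pairs $(y_t,E_\nu(y_t))$ are feasible and tend to $(y,u)$ as $t\downarrow0$. Hence $j_\pi(y_t)\ge j_\pi(y)$ for small $t$, which gives (VI). □

## 4. First Order Necessary Optimality Conditions

Given $y\in\mathcal W$ and $f\in\mathbf M(\Omega)$, a *very weak solution* of the adjoint equation is an element $\lambda\in H$ such that

$$(\lambda,E_\nu'(y)w)=\langle f,w\rangle\qquad\text{for all }w\in\mathcal W.\tag{4.1}$$

Since $\mathbb P\lambda=\lambda$, the left hand side equals

$$\int_\Omega\lambda\cdot\big(-\nu\Delta w+(y\cdot\nabla)w+(w\cdot\nabla)y\big)\,dx,$$

so (4.1) is equation (4.7) of [7].

**Theorem 4.1.** *Let $y\in\mathcal W$ and $f\in\mathbf M(\Omega)$. Every solution $\lambda\in H$ of (4.1) belongs to $\mathbf W_0^{1,s}(\Omega)$ for all $s\in[1,\frac d{d-1})$. If $\nu>\mathcal M(y)$, then (4.1) has exactly one solution in $H$.*

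*Proof.* Fix $r\in(d,6)$. For $\phi\in\mathbf C_c^\infty(\Omega)$, test (4.1) with the Stokes solution $w=A^{-1}\mathbb P\phi$. This gives

$$\nu(\lambda,\phi)=(\lambda,\nu Aw)=\langle f,w\rangle-(\lambda,E_\nu'(y)w-\nu Aw).$$

By (2.4), the embedding into $\mathbf C_0(\Omega)$, and (2.1),

$$\nu\,|(\lambda,\phi)|\le c\,\big(\|f\|_{\mathbf M}+\|y\|_{\mathcal W}\|\lambda\|\big)\|\phi\|_{\mathbf W^{-1,r}}.$$

Thus $\phi\mapsto(\lambda,\phi)$ extends to a bounded functional on $\mathbf W^{-1,r}(\Omega)$. By reflexivity it is represented by an element of $\mathbf W_0^{1,r'}(\Omega)$, which agrees with $\lambda$ as a distribution. Since $r'\uparrow d/(d-1)$ as $r\downarrow d$ and $\Omega$ is bounded, the first assertion follows.

If $\nu>\mathcal M(y)$, Lemma 2.2 turns (4.1) into the equation $(\lambda,g)=\langle f,E_\nu'(y)^{-1}g\rangle$ for all $g\in H$. This is uniquely solvable by the Riesz representation theorem. □

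We now extract a measure from (VI).

**Theorem 4.2.** *Suppose that $\operatorname{int}C\ne\emptyset$, and let $(y^*,u^*)$ be a local solution of $(\mathcal P)$. Then there are $\theta\ge0$, $\mu\in\mathbf M(\Omega)$ and $\lambda\in H$ such that, in addition to the state equation and $y^*\in C$,*

$$(\lambda,E_\nu'(y^*)w)=\theta\,(z_d-y^*,w)-\langle\mu,w\rangle\qquad\text{for all }w\in\mathcal W,\tag{4.2}$$

$$\lambda=\theta\alpha u^*,\tag{4.3}$$

$$\langle\mu,v-y^*\rangle\le0\qquad\text{for all }v\in C,\tag{4.4}$$

$$\theta+\|\mu\|_{\mathbf M}>0.\tag{4.5}$$

*The adjoint state $\lambda$ is unique once $\theta$ is fixed, and it belongs to $\mathbf W_0^{1,s}(\Omega)$ for all $s\in[1,\frac d{d-1})$. If $\mathcal W\cap\operatorname{int}C\ne\emptyset$, one can take $\theta=1$.*

*Proof.* In $\mathbf C_0(\Omega)\times\mathbb R$ consider

$$S=\{(w,j_\pi'(y^*)w):w\in\mathcal W\},\qquad O=(\operatorname{int}C-y^*)\times(-\infty,0).$$

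The set $S$ is a linear subspace, not necessarily closed, and $O$ is non-empty, open and convex. They are disjoint: if $w\in\mathcal W$ and $y^*+w\in\operatorname{int}C$, then $y^*+w\in K$, and (VI) gives $j_\pi'(y^*)w\ge0$.

By the Hahn-Banach theorem, some continuous functional $(\mu,\theta)\in\mathbf M(\Omega)\times\mathbb R$ vanishes on $S$ and is negative on $O$:

$$\langle\mu,w\rangle+\theta\,j_\pi'(y^*)w=0\qquad\text{for all }w\in\mathcal W,\tag{4.6}$$

$$\langle\mu,v-y^*\rangle+\theta t<0\qquad\text{for all }v\in\operatorname{int}C,\ t<0.\tag{4.7}$$

Letting $t\to-\infty$ shows that $\theta\ge0$, and (4.5) holds because the functional is not zero. Letting $t\uparrow0$ gives (4.4), since $\operatorname{int}C$ is dense in $C$.

Define $\lambda$ by (4.3), which is the only possible choice. Since $u^*=E_\nu(y^*)$, we have $\lambda\in H$, and (3.2) shows that (4.6) is exactly (4.2). The regularity of $\lambda$ follows from the first part of Theorem 4.1 with $f=\theta(z_d-y^*)\,dx-\mu$.

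Finally, let $v\in\mathcal W\cap\operatorname{int}C$. If $\theta=0$, then $\langle\mu,v-y^*\rangle$ is zero by (4.6) and negative by (4.7). So $\theta>0$, and we may divide $(\theta,\mu,\lambda)$ by $\theta$. □

**Remark 4.3.** The Slater condition in [7, Assumption 4.6] asks that a certain linearized state lie in $\operatorname{int}C$. That state belongs to $\mathcal W$, so the condition implies ours.

In [7] it is also assumed that $\|u^*\|<\nu^2/(\mathcal N\hat c)$. Here $\mathcal N$ is the norm of the convective trilinear form on $V$ and $\hat c$ is the Poincaré constant. Testing (2.3) with $y^*$ then gives

$$\mathcal M(y^*)\le\mathcal N\|\nabla y^*\|\le\mathcal N\hat c\,\|u^*\|/\nu<\nu.$$

In that case Theorem 4.1 shows that (4.2) alone determines $\lambda$ from $(\theta,\mu)$.

**Example 4.4.** Theorem 4.2 can fail if $\operatorname{int}C=\emptyset$, even for $u^*=0$. Let $\omega:\mathbb R\to[1,2]$ be continuous and nowhere differentiable. Put $a(x)=\omega(x_1)$ and

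$$C=\{av: v\in\mathbf C_0(\Omega),\ v\text{ is Lipschitz with constant at most }1\}.$$

This set is closed, convex and symmetric about the origin. Suppose that $av\in K$ with $v\ne0$. On some cube a component $v_i$ is bounded away from zero, so $a=(av_i)/v_i$ is of class $H^1$ there. Then $\omega$ is absolutely continuous on an interval, which is impossible. Hence $K=\{0\}$, and $(0,0)$ is the global solution of $(\mathcal P)$.

Choose $z_d\in\mathcal W\setminus\{0\}$ and suppose that (4.2)–(4.4) hold. By symmetry and scaling, (4.4) gives $\langle\mu,a\phi\rangle=0$ for every test field $\phi$, so $\mu=0$. By (4.3), $\lambda=0$. Now (4.2) with $w=z_d$ gives $\theta=0$, and (4.5) fails.

## 5. Lipschitz Stability and Second Order Sufficient Conditions

In this section $C$ is any closed convex subset of $\mathbf C_0(\Omega)$. We let $\pi$ vary and use the norms

$$|\pi|=|\nu|+|\alpha|+\|z_d\|,\qquad \|(y,u,\lambda)\|_X=\|y\|_{\mathcal W}+\|u\|+\|\lambda\|,$$

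where $X=\mathcal W\times\mathbf L^2(\Omega)\times H$. A triple $x=(y,u,\lambda)\in X$ is a *stationary point* for $\pi$ if $y\in K$, $\mathbb Pu=E_\nu(y)$, $\lambda=\alpha u$ and

$$(\lambda,E_\nu'(y)(v-y))+(y-z_d,v-y)\ge0\qquad\text{for all }v\in K.$$

These conditions are the generalized equation (GE) of [7] written out. Since $\lambda\in H$ forces $u\in H$, formula (3.2) shows that they are equivalent to

$$y\text{ solves (VI)},\qquad u=E_\nu(y),\qquad\lambda=\alpha E_\nu(y).\tag{5.1}$$

By Lemma 3.2, every local solution $(y,u)$ gives the stationary point $(y,u,\alpha u)$.

### 5.1. Lipschitz Stability

Fix $\pi_0=(\nu_0,\alpha_0,z_{d,0})$ with $\nu_0,\alpha_0>0$, and a stationary point $x_0=(y_0,u_0,\lambda_0)$ for $\pi_0$. In our notation, the coercivity hypothesis of [7] reads as follows.

**Condition (AC).** *There is $\rho>0$ such that*

$$\frac12\|h\|^2+\frac{\alpha_0}2\|k\|^2+(\lambda_0,B(h,h))\ge\rho\,\big(\|h\|_{\mathcal W}^2+\|k\|^2\big)$$

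*whenever $h\in K-K$, $k\in\mathbf L^2(\Omega)$ and $\mathbb Pk=E_{\nu_0}'(y_0)h$.*

In [7] the third term appears as $-\int_\Omega(h\cdot\nabla)\lambda_0\cdot h\,dx$, which is the same after integration by parts. Take $k=E_{\nu_0}'(y_0)h$ and recall that $\lambda_0=\alpha_0E_{\nu_0}(y_0)$. By (3.3), condition (AC) implies

$$j_{\pi_0}''(y_0)[h,h]\ge2\rho\,\|h\|_{\mathcal W}^2\qquad\text{for all }h\in K-K.\tag{5.2}$$

**Theorem 5.1.** *Suppose that the stationary point $x_0$ satisfies (AC). Then there are $\varepsilon,R,L>0$ with the following properties. For every $\pi$ with $|\pi-\pi_0|\le\varepsilon$ there is exactly one stationary point $x_\pi=(y_\pi,u_\pi,\lambda_\pi)$ with $\|x_\pi-x_0\|_X\le R$. For any two such parameters,*

$$\|y_{\pi_1}-y_{\pi_2}\|_{\mathcal W}+\|u_{\pi_1}-u_{\pi_2}\|+\|\lambda_{\pi_1}-\lambda_{\pi_2}\|\le L\,|\pi_1-\pi_2|.$$

*Proof.* The maps $E_\nu(y)$ and $j_\pi(y)$ are continuous polynomials in $(y,\pi)$. Hence they and their derivatives are Lipschitz on bounded sets. By (5.2), we can choose $0<R<\min\{\nu_0,\alpha_0\}$ and $\kappa>0$ such that

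$$j_\pi''(y)[h,h]\ge\rho\,\|h\|_{\mathcal W}^2\qquad\text{for all }h\in K-K,\tag{5.3}$$

$$\|j_{\pi_1}'(y)-j_{\pi_2}'(y)\|_{\mathcal W'}\le\kappa\,|\pi_1-\pi_2|,\tag{5.4}$$

whenever $\|y-y_0\|_{\mathcal W}\le R$ and the parameters lie within distance $R$ of $\pi_0$. We consider only such parameters.

Let $K_R=\{y\in K:\|y-y_0\|_{\mathcal W}\le R\}$. This is a non-empty, bounded, closed and convex subset of a Hilbert space. The function $j_\pi$ is continuous, and it is convex on $K_R$ by (5.3). It therefore has a minimizer on $K_R$, which solves

$$y\in K_R,\qquad j_\pi'(y)(v-y)\ge0\quad\text{for all }v\in K_R.\tag{5.5}$$

Let $y_1,y_2$ be any solutions of (5.5) for $\pi_1,\pi_2$, and put $h=y_1-y_2\in K-K$. Testing each inequality with the other solution gives $j_{\pi_1}'(y_1)h\le0\le j_{\pi_2}'(y_2)h$. We integrate (5.3) along the segment from $y_2$ to $y_1$, and then use these two signs and (5.4):

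$$
\begin{aligned}
\rho\,\|h\|_{\mathcal W}^2&\le\big(j_{\pi_1}'(y_1)-j_{\pi_1}'(y_2)\big)h\\
&\le\big(j_{\pi_2}'(y_2)-j_{\pi_1}'(y_2)\big)h\le\kappa\,|\pi_1-\pi_2|\,\|h\|_{\mathcal W}.
\end{aligned}
$$

Thus (5.5) has a unique solution $y_\pi$, and it is Lipschitz in $\pi$. Uniqueness gives $y_{\pi_0}=y_0$. Consequently

$$x_\pi=\big(y_\pi,\ E_\nu(y_\pi),\ \alpha E_\nu(y_\pi)\big)$$

is Lipschitz in $\pi$ with some constant $L\ge1$, and $x_{\pi_0}=x_0$.

Set $\varepsilon=R/(2L)$ and let $|\pi-\pi_0|\le\varepsilon$, so that $\|x_\pi-x_0\|_X\le R/2$. For any $v\in K$, the point $y_\pi+t(v-y_\pi)$ lies in $K_R$ for small $t>0$. Inserting it in (5.5) yields (VI), so $x_\pi$ is stationary by (5.1). Conversely, the state of any stationary point within distance $R$ of $x_0$ solves (5.5). That state is therefore $y_\pi$, and the point is $x_\pi$ by (5.1). □

### 5.2. Second Order Sufficient Conditions

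Inequality (5.3) also shows that these stationary points are strict local solutions.

**Corollary 5.2.** *In the setting of Theorem 5.1, let $|\pi-\pi_0|\le\varepsilon$ and consider $(\mathcal P)$ with data $\pi$. There is $\beta>0$ such that*

$$J(y,u)\ge J(y_\pi,u_\pi)+\beta\,\big(\|y-y_\pi\|_{\mathcal W}^2+\|u-u_\pi\|^2\big)\tag{5.6}$$

*for all feasible pairs with $\|y-y_\pi\|_{\mathcal W}\le R/2$. If in addition $\nu>\mathcal M(y_\pi)$, then (5.6) holds for all feasible pairs with $\|u-u_\pi\|$ sufficiently small.*

*Proof.* Put $h=y-y_\pi$. If $\|h\|_{\mathcal W}\le R/2$, then $y\in K_R$. Taylor's formula together with (3.1), (VI) and (5.3) gives

$$J(y,u)-J(y_\pi,u_\pi)\ge\frac\rho2\|h\|_{\mathcal W}^2+\frac\alpha2\|u-\mathbb Pu\|^2.$$

This implies (5.6), because

$$\|u-u_\pi\|^2=\|E_\nu(y)-E_\nu(y_\pi)\|^2+\|u-\mathbb Pu\|^2\le c\,\|h\|_{\mathcal W}^2+\|u-\mathbb Pu\|^2.$$

Now let $\nu>\mathcal M(y_\pi)$. Every feasible pair satisfies

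$$E_\nu'(y_\pi)h+B(h,h)=\mathbb P(u-u_\pi).$$

Testing with $h$ and using (2.2) and (2.5), we get $\|\nabla h\|\le c\|u-u_\pi\|$. Lemma 2.2 and (2.2) then give

$$\|h\|_{\mathcal W}\le c\,\big(\|u-u_\pi\|+\|h\|_\infty\|\nabla h\|\big)\le c\,\|u-u_\pi\|\,\big(1+\|h\|_{\mathcal W}\big),$$

with $c$ independent of $(y,u)$. Hence $\|h\|_{\mathcal W}\le R/2$ when $\|u-u_\pi\|$ is small enough, and the first part applies. □

If $u_0$ satisfies the smallness assumption in Remark 4.3, then $\nu>\mathcal M(y_\pi)$ for all $\pi$ near $\pi_0$, since $\mathcal M$ is a continuous seminorm on $\mathcal W$. Corollary 5.2 therefore extends the quadratic growth and local optimality conclusions of [7, Theorem 5.7 and Corollary 5.8] from componentwise bounds to arbitrary closed convex sets $C$.
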